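\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\wid}{\operatorname{wd}}

\begin{document}

\begin{frontmatter}

\title{On the Sets of Weights that Make Knapsack Hard for Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alekhnovich et al.\ introduced the BT model of backtracking and dynamic programming. Li and Liu proved that adaptive BT algorithms for simple Knapsack with $n$ items need width about $2^{0.694n}$, when every integer of a long interval may be a weight. We study how far this bound extends when the weights must come from an arbitrary prescribed set $P\subseteq\{1,\dots,M\}$ of size at least $2^{(\log M)^\gamma}$, where $0<\gamma<1$. Here $n$ is large, $M$ is large in terms of $n$, and the capacity is the worst one for $P$. If $\gamma$ is close enough to $1$, every such set forces adaptive width $2^{(1-\epsilon)n}$. In particular, the primes and the squares force width $2^{n-o(n)}$. For every $\gamma$, every such set forces adaptive width $2^{\Omega(2^{-1/\gamma}n)}$. This exponent is optimal up to an absolute constant factor: we construct sets, depending on $n$, on which reading the items in increasing order gives width $2^{O(2^{-1/\gamma}n)}$ for every capacity. For $\gamma<1/2$ the width on these sets is at most $2^{n/3+o(n)}$, so the bound of Li and Liu does not extend to that range.
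\end{abstract}

\end{frontmatter}

\section{Introduction to Backtracking model}

The BT model of Alekhnovich et al.\ \cite{1} describes algorithms that read their input one item at a time and maintain a tree of partial solutions. It includes the priority algorithms of \cite{4} and the simple dynamic programs of \cite{5}. The lower bounds for Knapsack in \cite{1,2,3} let an adversary use any integer of a long interval, and they finish by choosing items that fill the knapsack exactly. This freedom is lost if the weights must be primes, or squares, or members of a set of which only the size is known. Some restrictions really do make the problem easy: on powers of two, the greedy algorithm is optimal.

This paper determines how large a set of weights must be for its size alone to force exponential width of adaptive algorithms. For weights at most $M$, with $M$ large in terms of the number of items, the answer is $2^{(\log M)^{\Omega(1)}}$. The precise statements are in Section 3.

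We give the model only for the problem that we need. Logarithms are to base 2, and $[M]=\{1,\dots,M\}$. A \emph{pool} is a set $P$ of positive integers. An \emph{instance} is an $n$-element subset $I$ of $P$. The weight $v(S)$ of a set $S$ is the sum of its elements. Given a capacity $N$, the \emph{simple Knapsack problem} asks for $S\subseteq I$ of largest weight subject to $v(S)\le N$.

\begin{definition}
A BT algorithm consists of ordering functions and choice functions, which may depend in any way on $P$, $n$ and $N$. Given the items seen so far and the decisions made about them, the ordering function returns a total order of $P$. The next item is the first unseen item of $I$ in this order. Given also this item, the choice function says which of the decisions ``accept'' and ``reject'' are pursued: both, one or neither.
\end{definition}

The algorithm is
\begin{itemize}
\item \emph{fixed} if it always uses the same order;
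\item \emph{adaptive} if the order depends only on the items seen;
\item \emph{fully adaptive} if the order may also depend on the decisions.
\end{itemize}

\begin{definition}
The nodes at depth $i$ of the \emph{computation tree} on $I$ are the sequences of $i$ items and decisions that the algorithm pursues. The algorithm is \emph{correct} if, on every instance, some node at depth $n$ is an optimal solution. Its \emph{width} is the largest number of nodes at one depth, over all instances. We write $\wid(P,n)$ for the maximum over $N$ of the least width of a correct adaptive algorithm.
\end{definition}

Clearly $\wid(P,n)\le2^n$, and $\wid(P,n)$ can only grow when $P$ is enlarged. In an adaptive algorithm all nodes at one depth have seen the same items, so we identify a node with its set of accepted items. The ordering functions can be run for up to $n$ steps on any finite set $Q\subseteq P$, by repeatedly taking the first unseen element of $Q$. We will use the following observation twice.

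\begin{quote}
$(\ast)$ If $Q'\subseteq Q$ contains the first $i$ items taken from $Q$, then these are also the first $i$ items taken from $Q'$. The nodes at depth $i$ depend only on these items.
\end{quote}

\section{General lower bound strategy}

As in \cite{1}, we show that many partial solutions are indispensable. The difficulty is that $P$ may have no additive structure at all. For example, it may be a Sidon set. We therefore look for structure in the leading binary digits of a small subset $Q\subseteq P$, and choose the capacity so that the other digits only break ties.

\begin{lemma}\label{force}
Let $Q\subseteq P$ be finite and $\tau\ge0$. Suppose that $|v(S)-v(S')|\le\tau$ is an equivalence relation on the subsets of $Q$ of size at most $n$. Let $\mathcal C$ be a class, and let $N$ be the largest weight in $\mathcal C$. If an instance $I\subseteq Q$ contains a member of $\mathcal C$, then all its optimal solutions belong to $\mathcal C$.
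\end{lemma}

\noindent\emph{Proof}: That member has weight in $[N-\tau,N]$. Hence so does every optimal solution. \hfill$\Box$

To exclude accidental relations among weights, we use a version of the deletion rule of \cite{1,3}. Call a list of integers $y_1,\dots,y_p$ \emph{$H$-free} if $|\sum c_iy_i|>H$ for every nonzero integer vector $c$ with $\|c\|_1\le H$. Put $Z_H(p)=H(2H+1)(2p+1)^H$.

\begin{lemma}\label{free}
All but at most $Z_H(p)$ integers extend a given $H$-free list of length $p$ to a longer $H$-free list.
\end{lemma}

\noindent\emph{Proof}: An integer $y$ that fails satisfies $c_0y=e-\sum c_iy_i$, where $1\le c_0\le H$, $|e|\le H$ and $\|c\|_1\le H$. There are at most $(2p+1)^H$ such vectors $c$. \hfill$\Box$

A \emph{cell of order $t$} is an interval $[p2^t,(p+1)2^t)$ with $p\in\mathbb Z$, and $p$ is its \emph{index}. The next lemma is a standard pigeonhole argument over scales. It selects the precision at which we work.

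\begin{lemma}\label{scale}
Let a set of integers meet $\nu(t)$ cells of order $t$. Suppose that $\nu(t_0)\ge2^\mu>1$ and $\nu(t_0+\ell)=1$. Then some integer $t\in[t_0,t_0+\ell]$ satisfies
\[
\nu(t)\ge2^{\mu/2},\qquad \nu(t+u)\le\max\{1,\,2^{-u\mu/(2\ell)}\nu(t)\}\quad\mbox{for all }u\ge0 .
\]
\end{lemma}

\noindent\emph{Proof}: Choose $t$ in this range to maximize $2^{t\mu/(2\ell)}\nu(t)$. Comparison with $t_0$ gives the first inequality. Comparison with $t+u$ gives the second when $t+u\le t_0+\ell$, and otherwise $\nu(t+u)=1$. \hfill$\Box$

We identify sets with their indicator vectors, and put $v(w)=\sum_x w_x x$ for $w\in\mathbb Z^P$.

\section{Lower Bound of Knapsack}

Alekhnovich et al.\ \cite{1} proved the lower bound $\Omega(2^{n/2}/\sqrt n)$. Li et al.\ \cite{2} raised the exponent to almost $2/3$ and asked how far it can be raised. The best previous exponent that we know of is due to Li and Liu \cite{3}.

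\begin{theorem}[\cite{3}]
For every $\epsilon>0$, and for $M$ large in terms of $n$,
\[
\wid([M],n)=\Omega(2^{(0.694-\epsilon)n}/\sqrt n).
\]
\end{theorem}

We obtain an exponent arbitrarily close to 1, and we obtain it for every pool that is not too small.

\begin{theorem}\label{dense}
For every $\epsilon>0$ there is $\gamma<1$ with the following property. If $n$ is large enough, and $M$ is large enough in terms of $n$ and $\epsilon$, then every $P\subseteq[M]$ with $|P|\ge2^{(\log M)^\gamma}$ satisfies $\wid(P,n)\ge2^{(1-\epsilon)n}$.
\end{theorem}

Much smaller pools still force exponential width.

\begin{theorem}\label{sparse}
There is an absolute constant $n_0$ such that, for all integers $k\ge2$ and $n\ge n_02^k$, the following holds with some $C=C(n,k)$. If $M\ge2$, $P\subseteq[M]$ and $|P|\ge2^{C(\log M)^{1/k}}$, then
\[
\wid(P,n)\ge2^{n/(400\cdot2^k)} .
\]
\end{theorem}

The loss of a factor 2 in the exponent for each increase of $k$ is unavoidable.

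\begin{theorem}\label{easy}
For all integers $k\ge2$ and $n\ge1$ there is $\alpha=\alpha(n,k)>0$ with the following property. For every large enough $M$ there is $P\subseteq[M]$ with $|P|\ge2^{\alpha(\log M)^{1/k}}$ on which, for every capacity, a correct fixed BT algorithm has width at most
\[
(n+1)^{k+1}\,2^{4n/(3\cdot2^k)} .
\]
The algorithm reads the items in increasing order.
\end{theorem}

For $k=2$ this width is $2^{n/3+o(n)}$. For $k=\lceil\log n\rceil$ it is $n^{O(\log n)}$.

\begin{corollary}
(a) Let $A$ be a pool with $|A\cap[M]|\ge M^{\theta}$ for some $\theta>0$ and infinitely many $M$, such as the primes or the squares. Then $\wid(A,n)=2^{n-o(n)}$.

(b) For $0<\gamma<1$ let
\[
W(\gamma,n)=\liminf_{M\to\infty}\ \min\{\wid(P,n):P\subseteq[M],\ |P|\ge2^{(\log M)^\gamma}\}.
\]
Then, for all $n$ large enough in terms of $\gamma$,
\[
\tfrac1{800}\,2^{-1/\gamma}\,n\ \le\ \log W(\gamma,n)\ \le\ 4\cdot2^{-1/\gamma}\,n .
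\]
\end{corollary}

\noindent\emph{Proof}: Part (a) follows from Theorem \ref{dense}. For the lower bound in (b), use Theorem \ref{sparse} with $k=\lfloor1/\gamma\rfloor+1$. The upper bound is trivial for $\gamma\ge1/2$. For $\gamma<1/2$, use Theorem \ref{easy} with $k=\lceil1/\gamma\rceil-1$. \hfill$\Box$

In the two proofs below, $L=\lfloor\log M\rfloor+1$ and $m=\log|P|$. Thus $P$ lies in one cell of order $L$.

\subsection{Proof of Theorem \ref{dense}}

For $w\in\mathbb Z^{[K]^d}$, let $\varphi(w)$ be the list of its $d$ marginals. It has $dK$ entries. For a set of points, $\varphi$ lists the histograms of the $d$ coordinates. We first find a copy of $[K]^d$ in $P$, by an approximate form of the argument for Szemer\'edi's cube lemma \cite{6}.

\begin{lemma}\label{grid}
For all $n,d,K$ there is $C$ such that the following holds if $m\ge C(L/m)^d$. There are $\tau\ge0$ and a set $Q\subseteq P$, indexed by $[K]^d$, such that every $w\in\mathbb Z^Q$ with $\|w\|_1\le2n$ satisfies
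\[
|v(w)|\le\tau\iff\varphi(w)=0 .
\]
\end{lemma}

\noindent\emph{Proof}: Put $\lambda=L/m\ge1$, $H=2n(d+1)$ and $Z=Z_H(dK)$. Apply Lemma \ref{scale} to $P$ with $t_0=0$, and let $X=\{\lfloor x/2^t\rfloor:x\in P\}$. Then $|X|\ge2^{m/2}$, and $X$ meets at most $\max\{1,2^{-u/(2\lambda)}|X|\}$ cells of order $u$. Define
\[
e_0=0,\qquad u_i=\lceil2\lambda(e_{i-1}+\log2Z)\rceil,\qquad e_i=e_{i-1}+1+K(u_i+1).
\]
We have $e_d=O(\lambda^d)$, with a constant depending on $n,d,K$. So $2^{-e_d}|X|\ge2Z$ if $C$ is large.

We construct sets $X=X_0\supseteq X_1\supseteq\dots\supseteq X_d$ and lists $B_i=(b_{i,1},\dots,b_{i,K})$ such that
\[
|X_i|\ge2^{-e_i}|X|,\qquad X_i+B_i\subseteq X_{i-1},
\]
and such that $B_1,\dots,B_i$ together form an $H$-free list. Suppose that $X_{i-1}$ is given. It meets at most $|X_{i-1}|/(2Z)$ cells of order $u_i$. So at least half of its points $x$ lie in cells containing more than $Z$ of its points. For each such $x$, Lemma \ref{free} lets us extend $B_1,\dots,B_{i-1}$ by $K$ differences $y-x$, with $y\in X_{i-1}$ in the cell of $x$. There are at most $2^{K(u_i+1)}$ possible lists of differences. Let $B_i$ be the most frequent one, and let $X_i$ be the set of points that chose it.

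Finally, extend the whole list by an element $a\in X_d$. For each $z\in[K]^d$ we have $a+\sum_ib_{i,z_i}\in X$, so we can choose $x_z\in P$ with $\lfloor x_z/2^t\rfloor=a+\sum_ib_{i,z_i}$. If $\|w\|_1\le2n$, then
\[
\sum_z w_zx_z=2^t(\Lambda+\theta),\qquad|\theta|\le2n,
\]
where $\Lambda$ is the combination of $a$ and the $b_{i,l}$ with coefficients $\sum_z w_z$ and $\varphi(w)$. If $\varphi(w)=0$, then $\Lambda=0$. Otherwise $|\Lambda|>H\ge4n$. So $\tau=2n2^t$ works, and in particular the $x_z$ are distinct. \hfill$\Box$

Fix a large integer $g$, depending only on $\epsilon$, and put
\[
D=g^2,\quad d=\lceil5D/\log D\rceil,\quad\delta=d/D,\quad K=\lceil n/D\rceil,\quad q=dK .
\]
We may assume that $\delta<1/4$. Take any $\gamma$ with $d/(d+1)<\gamma<1$. For large $M$, Lemma \ref{grid} gives a set $Q$, which we identify with $[K]^d$. Below, $o(1)$ refers to $n\to\infty$ with $g$ fixed.

Let $p(s)$ be the largest probability of any one histogram when $s$ balls are thrown independently and uniformly into $K$ bins. It is nonincreasing in $s$. For $s\le K$ we have $p(s)=s!/K^s$. For integers $1\le a\le D$ and large $n$, Stirling's bounds give
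\begin{equation}\label{pk}
p(aK)=\frac{(aK)!}{(a!)^KK^{aK}}\le e\sqrt{aK}\,(2\pi a)^{-K/2}\le(4a)^{-K/2}.
\end{equation}

\emph{Many instances have a unique solution.} Draw $n$ independent uniform points of $Q$, and let $S$ be a uniformly random subset of their indices. The points are distinct with probability $1-o(1)$. Any other subset with the same histograms has the same size as $S$, so it differs from $S$ in $2s$ indices for some $s\ge1$. The probability that there is one is at most $\sum_{s\ge1}\binom n{2s}p(s)^d$. As in the coin-weighing argument of Erd\H os and R\'enyi \cite{7}, we split the sum. Let $h$ denote binary entropy, and note that $q\ge5n/\log D$.

\begin{enumerate}
\item If $s\ge gK$, then $p(s)^d\le g^{-q/2}\le2^{-5n/4}$. These terms sum to at most $2^{-n/4}$.
\item If $K\le s<gK$, then $p(s)^d\le2^{-q}\le2^{-5n/\log D}$ and $2s\le3n/g$. These terms sum to at most $2^{h(3/g)n-5n/\log D}$, which is $o(1)$ when $g$ is large.
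\item If $s<K$, put $y=(s+1)/(2K)\le\min\{1/2,s/K\}$. Then $p(s)\le y^s$ and $\binom n{2s}\le(2D/y)^{2s}$. When $g$ is large, the term is at most $(4D^2y^{d-2})^s\le y^s\le(s+1)2^{-s}/K$. These terms sum to $O(1/K)$.
\end{enumerate}

Each of the $q$ entries of $\varphi(S)$ is binomial with mean $n/(2K)\le D/2$. Its expected distance from $\lfloor n/(2K)\rfloor$ is thus at most $\sqrt{D/2}+1\le g$. With probability at least $1/2$, therefore, $\varphi(S)$ lies in a fixed $\ell_1$-ball of radius $2gq$ with integer centre. This ball has at most $2^q\binom{2gq+q}{q}\le(16g)^q$ integer points.

For a vector $b$, let $\mathcal S_b$ be the set of pairs $(I,S)$ in which $I\subseteq Q$ is an instance, $S$ is its only subset with $\varphi(S)=b$, and $|S|\ge q$. Since $|S|\ge q$ holds with probability $1-o(1)$, some $b$ satisfies
\begin{equation}\label{many}
|\mathcal S_b|\ge\frac14\,(16g)^{-q}\,2^n\,\frac{|Q|^n}{n!}.
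\end{equation}
Choose $N$ by Lemma \ref{force} for the class $\{S:\varphi(S)=b\}$. For every $(I,S)\in\mathcal S_b$, the set $S$ is now the unique optimum of $I$.

\emph{A narrow tree finds few of these solutions.} Consider a correct adaptive algorithm of width $W$, and a pair $(I,S)\in\mathcal S_b$. Let $R$ consist of the last $q$ items of $S$ that the algorithm reads. Let $i$ be the number of items read before the first item of $R$. By $(\ast)$, the set $I\setminus R$ and the number $i$ determine the nodes at depth $i$. One of these nodes is $S\setminus R$. That node determines $\varphi(R)=b-\varphi(S\setminus R)$.

At most $p(q)^d|Q|^q/q!$ sets of size $q$ have given histograms, and $p(q)^d\le d^{-q/2}$ by (\ref{pk}). Counting the choices of $I\setminus R$, of $i$, of the node and of $R$ gives
\[
|\mathcal S_b|\le\frac{|Q|^{n-q}}{(n-q)!}\cdot n\cdot W\cdot d^{-q/2}\,\frac{|Q|^q}{q!}.
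\]
Together with (\ref{many}), and since $q=(\delta+o(1))n$, this gives
\[
W\ge\frac{2^n}{4n\binom nq}\Big(\frac{\sqrt\delta}{16}\Big)^q=2^{(1-h(\delta)-\delta\log(16/\sqrt\delta)-o(1))n}.
\]
As $g\to\infty$ we have $\delta\to0$, and the theorem follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{sparse}}

A small pool need not contain the grid of Lemma \ref{grid}. We show instead that a two-dimensional grid appears among iterated differences of its elements.

A \emph{switch of level $0$} is a unit vector of $\mathbb Z^P$. A \emph{switch of level $j+1$} is the difference of two switches of level $j$ with disjoint supports. It has $2^j$ entries $+1$ and $2^j$ entries $-1$. Call $w\in\mathbb Z^P$ \emph{short} if $\|w\|_1\le2n$. Put $K=2n$.

\begin{definition}
An \emph{array of level $j$} consists of $\tau\ge0$ and switches $\sigma_{ab}$ of level $j$, for $a,b\in[K]$, with disjoint supports and the following property. A short $w$ supported on their union satisfies $|v(w)|\le\tau$ if and only if $w=\sum c_{ab}\sigma_{ab}$ for an integer matrix $(c_{ab})$ whose row and column sums are all zero.
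\end{definition}

\begin{definition}
A \emph{$(j,\mu,\ell)$-system} is a family of switches of level $j$ with disjoint supports such that, for some integers $t_0\ge0$ and $s_0=t_0+\ell$:
\begin{enumerate}
\item the values $v(\sigma)$ lie in one cell of order $s_0$ and meet at least $2^\mu$ cells of order $t_0$;
\item every short $w$ supported on their union with $|v(w)|\le2n2^{s_0}$ is an integer combination of the switches.
\end{enumerate}
\end{definition}

The first condition implies $\mu\le\ell$. The second is inherited by subfamilies, and remains true when $s_0$ is decreased.

\begin{lemma}\label{step}
There are $c\in(0,1/4]$, $C_1$ and $\mu_0$, depending only on $n$, such that the following holds. If there is a $(j,\mu,\ell)$-system with $\mu\ge\mu_0$, then there is either an array of level $j$, or a $(j',c\mu,\ell')$-system with $j'\le j+1$ and $\ell'\le C_1\ell/\mu$.
\end{lemma}

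\noindent\emph{Proof}: Put $H=4n$ and $Z=2Z_H(K)+2$. Apply Lemma \ref{scale} to the values of the switches, and keep one switch from each cell of order $t$ that they meet. This leaves $\nu\ge2^{\mu/2}$ switches. Put
\[
u=\lceil(2\ell/\mu)\log2Z\rceil\le C_1\ell/\mu,\qquad s=\min\{t+u,s_0\}.
\]
If one cell of order $s$ contains at least $2^{\mu/4}$ of the switches, these form a $(j,\mu/4,s-t)$-system, and we are done.

Otherwise the switches meet more than one cell of order $s$. Hence $s=t+u$, and they meet at most $\nu/(2Z)$ such cells. Call a cell of order $s$ \emph{rich} if it contains more than $Z$ switches. The rich cells contain at least $\nu/2$ switches, so there are at least $2^{\mu/4-1}$ rich cells. By Lemma \ref{free}, we can select at least $2^{c_1\mu}$ of them whose indices $p_a$ form an $H$-free list. Here $c_1\in(0,1/4]$ depends only on $n$, and we take $\mu_0$ large.

Let $w$ be short and supported on the switches in the selected cells, with $|v(w)|\le2n2^s$. Then $w$ is an integer combination of these switches, and its coefficients have $\ell_1$-norm at most $2n$. Let $c_a$ be the sum of the coefficients in cell $a$. We have $v(w)=2^s(\sum c_ap_a+\theta)$ with $|\theta|\le2n$, so $|\sum c_ap_a|\le H$. Hence
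\begin{equation}\label{rows}
c_a=0\quad\mbox{for every selected cell }a .
\end{equation}

Let $\sigma_{a0}$ be the switch of least value in cell $a$. As $\sigma$ ranges over the cell, $\lfloor v(\sigma-\sigma_{a0})/2^t\rfloor$ takes each value at most twice. By Lemma \ref{free}, we can choose $\sigma_{a1},\dots,\sigma_{aK}$ in the cell so that the numbers
\[
q_{ab}=\lfloor v(\sigma_{ab}-\sigma_{a0})/2^t\rfloor,\qquad b\in[K],
\]
form an $H$-free list. Put $c=c_1/(2K)$. There are two cases.

\begin{enumerate}
\item For some $b$, the numbers $q_{ab}$ take at least $2^{c\mu}$ values as $a$ varies. The switches $\sigma_{ab}-\sigma_{a0}$, for this $b$, have level $j+1$ and values in $[0,2^s)$. By (\ref{rows}), they form a $(j+1,c\mu,s-t)$-system.

\item Otherwise there are at most $2^{c_1\mu/2}$ different lists $(q_{a1},\dots,q_{aK})$. So at least $2^{c_1\mu/2}\ge K$ cells share one list $(q_1,\dots,q_K)$. We claim that $K$ of these cells give an array with $\tau=2n2^t$. By (\ref{rows}), a short $w$ on their switches with $|v(w)|\le\tau$ has the form $\sum c_{ab}\sigma_{ab}$ with zero row sums. For any short $w$ of this form,
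\[
v(w)=\sum_{a,b}c_{ab}\,v(\sigma_{ab}-\sigma_{a0})=2^t\Big(\sum_bq_b\sum_ac_{ab}+\theta\Big),\qquad|\theta|\le2n .
\]
Since the list is $H$-free, $|v(w)|\le\tau$ holds exactly when the column sums also vanish. \hfill$\Box$
\end{enumerate}

The unit vectors of $P$ form a $(0,m,L)$-system. Suppose that there is no array of level at most $k-2$. If $C$ is large, we can apply Lemma \ref{step} $k-1$ times. The result is a system with $\mu=c^{k-1}m$ and $\ell\le C_2L/m^{k-1}$, where $C_2$ depends only on $n$ and $k$. Since $\mu\le\ell$, we get $m^k\le C_2c^{1-k}L$. This contradicts $m\ge C(\log M)^{1/k}$ when $C$ is large. \emph{Hence there is an array of some level $j\le k-2$.}

We use the array to encode orientations of an expander. The idea of using degree constraints on expanders is familiar from proof complexity \cite{10}. Put $V=4\lfloor n/(18\cdot2^{k-2})\rfloor$. As $V\to\infty$, almost all cubic graphs on $V$ vertices are 3-connected \cite{9} and have edge expansion at least $1/6$ \cite{8}. The latter means that every set $A$ of at most $V/2$ vertices is left by at least $|A|/6$ edges. If $n_0$ is large, we can fix such a graph $G$, with edge set $E$. For a set $F$ of edges, let $\partial F\in\mathbb F_2^V$ be its degree vector modulo 2, and let $U(F)=\{\partial F':F'\subseteq F\}$.

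\begin{lemma}\label{cut}
If $E=E'\cup E''$ is a partition into equal halves, then
\[
\dim\big(U(E')\cap U(E'')\big)\ge V/156 .
\]
\end{lemma}

\noindent\emph{Proof}: Call a vertex \emph{mixed} if it meets both halves, and let $\beta$ be the number of mixed vertices. At most $V/2$ vertices meet only $E'$, and the same holds for $E''$. So the set $A$ of vertices that meet only $E'$ satisfies $V/2-\beta\le|A|\le V/2$. Every edge leaving $A$ ends at a mixed vertex, and each mixed vertex receives at most two of them. Thus $2\beta\ge(V/2-\beta)/6$, which gives $\beta\ge V/26\ge3$.

Let $\kappa$ be the total number of components of the two subgraphs formed by $E'$ and $E''$, ignoring isolated vertices. A component that is a single edge has two mixed vertices. Every other component has at least three. Otherwise it would contain an unmixed vertex, and deleting its mixed vertices would separate that vertex from a mixed vertex outside it. Each mixed vertex lies in two components, at most one of which is a single edge. Therefore $\kappa\le(\frac12+\frac13)\beta$. Now $\dim U(E')+\dim U(E'')=V+\beta-\kappa$ and $\dim U(E)=V-1$. The intersection thus has dimension at least $\beta/6$. \hfill$\Box$

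Replace each edge of $G$ by two parallel \emph{links}. Assign a row of the array to each of the $3V$ links, and a column to each vertex. If link $a$ joins $b$ and $b'$, then the positive and the negative entries of $\sigma_{ab}-\sigma_{ab'}$ define two \emph{halves} of $2^j$ items each. They stand for directing the link towards $b$ and towards $b'$, respectively. An orientation $O$ of the links corresponds to the union $S_O$ of its halves. Call $O$ \emph{balanced} if all in-degrees are 3. Let $O_0$ be a balanced orientation in which parallel links point in opposite directions.

Let $Q$ consist of both halves of every link, together with $n-\frac92V2^j\ge0$ \emph{padding} items. Each padding item is taken from a different unused row. There are enough rows, because $3V+n\le K$.

By the definition of an array, Lemma \ref{force} applies to $Q$. We claim that the class of $S_{O_0}$ consists exactly of the sets $S_O$ with $O$ balanced. Indeed, let $S\subseteq Q$ and $S-S_{O_0}=\sum c_{ab}\sigma_{ab}$ with zero row sums. In a padding row only one switch meets $Q$, so the row vanishes. The row of a link contributes a multiple of $\sigma_{ab}-\sigma_{ab'}$, so it either does nothing or exchanges the two halves. Thus $S=S_O$ for some $O$, and every $S_O$ arises in this way. The column sums are the changes in the in-degrees, which proves the claim. Choose $N$ for this class.

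Consider a correct adaptive algorithm. Run its ordering functions on $Q$ until items of exactly $3V/2$ links have been seen. Let $J$ be the set of these links, and let $T$ be the set of items seen. For a balanced $O$, let $I_O$ consist of $S_O$, both halves of every link in $J$, and the padding. Then $|I_O|=n$ and $T\subsetneq I_O\subseteq Q$. By $(\ast)$, all the instances $I_O$ have the same nodes at depth $|T|$.

Let $\Delta(O)$ be the vector of in-degrees that $O$ receives from the links in $J$. On $I_O$ the algorithm finds some $S_{O'}$ with $O'$ balanced. Outside $J$ only one half of each link is present, so $O'$ agrees with $O$ there, and hence $\Delta(O')=\Delta(O)$. The node $S_{O'}\cap T$ determines $O'$ on $J$, because $T$ contains an item of each link in $J$. Therefore the width is at least the number $\rho$ of different vectors $\Delta(O)$ with $O$ balanced.

We count these vectors modulo 2. Reversing a set $F$ of links changes $\Delta$ by $\partial(F\cap J)$. Let $E_i$ be the set of edges with exactly $i$ links in $J$. Reversing both links of any edges of $E_1$ keeps $O_0$ balanced, so
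\[
\rho\ge|U(E_1)| .
\]
Since $|E_1|+2|E_2|=|E|$, there is a partition $E=E'\cup E''$ into equal halves with $E_2\subseteq E'\subseteq E_1\cup E_2$. Let $z\in U(E')\cap U(E'')$, say $z=\partial F'=\partial F''$ with $F'\subseteq E'$ and $F''\subseteq E''$. Then $F'\cup F''$ is an edge-disjoint union of cycles. Direct each cycle, and reverse the links of $O_0$ that point along it. The result is balanced, and the change in $\Delta$ is congruent to $z$ modulo $U(E_1)$. By Lemma \ref{cut},
\[
\rho\ge2^{V/156}/|U(E_1)| .
\]
Multiplying the two bounds gives
\[
\log\rho\ge\frac V{312}\ge\frac{n}{351\cdot2^k}-1\ge\frac n{400\cdot2^k}
\]
when $n_0$ is large. \hfill$\Box$

\section{Upper Bound of Knapsack}

We now prove Theorem \ref{easy}. The digits of the weights combine two classical constructions, the parity checks of BCH codes and the recursion of Reed--Muller codes \cite{11}. The order of the digits is essential. At every precision it leaves only a few constraints that involve both seen and unseen items, apart from constraints on $(k-1)$-fold differences.

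\emph{The pool.} Put $r=k-1$, and let $m$ be the largest integer with $2n(m+1)^k\log(n+1)\le\log M$. Assign to the binary strings $u$ of length at most $m$ distinct nonzero elements $\xi_u$ of $\mathbb F_{2^{m+1}}$. Let $\Phi_0(u)$ be the vector $(\xi_u,\xi_u^2,\dots,\xi_u^{2n})$, written as $2n(m+1)$ bits in a fixed basis. By the Vandermonde determinant, any $2n$ of these vectors are linearly independent over $\mathbb F_2$, and hence over $\mathbb Q$.

Write $\|$ for concatenation. For $j\ge1$, let $\Phi_j$ of the empty string be the single digit $1$, and put
\[
\Phi_j(u\beta)=\Phi_j(u)\ \|\ \beta\,\Phi_{j-1}(u),\qquad\beta\in\{0,1\}.
\]
By induction, $\Phi_j(u)$ has at most $2n(m+1)^{j+1}$ digits. Also,
\begin{quote}
$(\ast\ast)$ any at most $2n$ distinct strings of equal length have linearly independent images under $\Phi_j$.
\end{quote}
To see this, take a linear relation with coefficients $c_{u\beta}$. By induction on the length, the first block gives $c_{u0}+c_{u1}=0$. By induction on $j$, the second gives $c_{u1}=0$.

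For $u\in\{0,1\}^m$, let $x_u$ be the integer whose digits in base $n+1$ are $\Phi_r(u)$, with the most significant first. Let $\ell$ be the number of digits, and let $P$ be the set of all $x_u$. If two strings first differ at position $a$, their digits first differ in the block appended at step $a$. This block is zero for the smaller string and nonzero for the larger. So the order of the weights is the lexicographic order of the strings, and we identify the two. Thus $P\subseteq[M]$, and $|P|=2^m$ is as large as required.

No carries occur in a sum of at most $n$ weights. By $(\ast\ast)$, different subsets of an instance have different weights. Write $\pi_t(S)$ for the vector of the first $t$ digits of $v(S)$, for $|S|\le n$.

\begin{lemma}\label{states}
Let $T\subseteq P$ have size $i$, where $1\le i\le n$. Fix $t\in\{0,\dots,\ell\}$ and $y\in\mathbb Z^t$. Call $(S,R)$ \emph{admissible} if $S\subseteq T$, the set $R\subseteq P$ has at most $n-i$ elements, all larger than $\max T$, and $\pi_t(S)+\pi_t(R)=y$. Over the admissible pairs, $\pi_t(S)$ takes at most $(n+1)^r2^{2n/(3\cdot2^r)}$ values.
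\end{lemma}

\noindent\emph{Proof}: Assume that $t\ge1$, and write $u[a]=u_1\cdots u_{a-1}$. For $j\ge1$, a nonempty prefix of $\Phi_j(u)$ is either the single digit $\Phi_j(u[1])$, or $\Phi_j(u[a])$ followed by $u_a$ times a nonempty prefix of $\Phi_{j-1}(u[a])$. We apply this repeatedly, starting from the first $t$ digits of $\Phi_r(u)$.

If the second alternative occurs $r$ times, we obtain positions $m\ge a_1>\dots>a_r\ge1$, depending only on $t$, such that these digits are
\begin{equation}\label{prefix}
\chi_0\Phi_r(u[a_1])\ \|\ \chi_1\Phi_{r-1}(u[a_2])\ \|\cdots\|\ \chi_{r-1}\Phi_1(u[a_r])\ \|\ \chi_r\Phi_0'(u[a_r]).
\end{equation}
Here $\chi_j=\chi_j(u)=u_{a_1}\cdots u_{a_j}$, with $\chi_0=1$, and $\Phi_0'$ is a prefix of $\Phi_0$. Otherwise the expression ends after one of its first $r$ blocks, whose position $a_{j+1}$ is $1$.

For each block that is present, and with $a_{r+1}=a_r$, define the counts
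\[
c_j(S,f)=\sum_{u\in S:\ u[a_{j+1}]=f}\chi_j(u).
\]
All the counts together determine $\pi_t(S)$. Conversely, by $(\ast\ast)$, $\pi_t$ determines the counts with $j<r$ of any set of size at most $n$. So for $j<r$, the sum $c_j(S,f)+c_j(R,f)$ is the same for all admissible pairs.

Let $u^*=\max T$. If $f<u^*[a_{j+1}]$, then $c_j(R,f)=0$. If $f>u^*[a_{j+1}]$, then $c_j(S,f)=0$. Fix the remaining number $c_j(S,u^*[a_{j+1}])$ for each $j<r$. This can be done in at most $(n+1)^r$ ways, and it fixes all counts with $j<r$, both of $S$ and of $R$. If the last block of (\ref{prefix}) is absent, we are done.

Suppose that it is present. For a string $f$ of length $a_r-1$, let $S_f$ be the set of elements of $S$ that begin with $f$. We claim that any two sets $S,S'$ with the same counts $c_0,\dots,c_{r-1}$ satisfy
\begin{equation}\label{double}
|S_f\,\triangle\,S'_f|\ge2^r\,|c_r(S,f)-c_r(S',f)| .
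\end{equation}
Put $w=S-S'$ and $a_0=m+1$. For $0\le j\le r$ and $f'$ of length $a_j-1$, let
\[
e_j(f')=\sum_{u[a_j]=f'}w_u\chi_j(u).
\]
Let $\Sigma_j$ be the sum of $|e_j(f')|$ over those $f'$ that begin with $f$. Then (\ref{double}) says that $\Sigma_0\ge2^r\Sigma_r$. Let $j\ge1$. The sum of $e_{j-1}$ over the extensions of $f'1$ is $e_j(f')$. Its sum over all extensions of $f'$ is $c_{j-1}(S,f')-c_{j-1}(S',f')=0$. Hence its sum over the extensions of $f'0$ is $-e_j(f')$. This gives $\Sigma_{j-1}\ge2\Sigma_j$, and proves the claim.

By (\ref{double}), $c_r(S,f)$ takes at most $\lfloor|T_f|/2^r\rfloor+1\le2^{|T_f|/2^r}$ values. Multiplying over $f$, we get at most $2^{i/2^r}$ values of $\pi_t(S)$.

We can also apply (\ref{double}) to $R$. The size $|R_f|$ is fixed by the counts $c_0$, so $c_r(R,f)$ takes at most $2^{2|R_f|/2^r}$ values. This gives at most $2^{2(n-i)/2^r}$ values of $\pi_t(R)=y-\pi_t(S)$. Finally, $\min\{i,2(n-i)\}\le2n/3$. \hfill$\Box$

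\emph{The algorithm.} We may assume that $N<(n+1)^\ell$, since all weights of subsets of an instance are below this number. Let $y_1,\dots,y_\ell$ be the digits of $N$. Read the items in increasing order. After reading a set $T$, keep $S\subseteq T$ if and only if $S$ is the intersection of $T$ with the optimum of some instance whose $|T|$ smallest items are $T$. The parent of a kept node is kept, so this rule defines a correct fixed BT algorithm.

Let $T\ne\emptyset$, let $S$ be kept, and let $S\cup R$ be the corresponding optimum, with $R\cap T=\emptyset$. Let $t$ be the first position at which the digits of $v(S\cup R)$ differ from those of $N$, or $t=\ell$ if there is none. Then $S$ is the heaviest subset of $T$ with its value of $\pi_t$. This is trivial if $t=\ell$. Otherwise the digit at position $t$ is smaller than $y_t$, so replacing $S$ by a heavier set with the same $\pi_t$ would give a better feasible solution.

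Regard $\pi_t$ as a linear map on $\mathbb Q^T$. Let $t'\le t$ be the least position for which $\pi_{t'}$ has the same rank as $\pi_t$. This rank lies between $1$ and $n$, because the first digit of every item is $1$. Hence $t'\ge1$, and $t'$ is one of at most $n$ positions determined by $T$. The two maps have the same kernel, so $S$ is also the heaviest subset of $T$ with its value of $\pi_{t'}$.

Thus $S$ is determined by $t'$, by $\pi_{t'-1}(S)$, and by its digit at position $t'$. The pair $(S,R)$ is admissible for $t'-1$ and $(y_1,\dots,y_{t'-1})$. By Lemma \ref{states}, the number of kept nodes is at most
\[
n\cdot(n+1)^r2^{2n/(3\cdot2^r)}\cdot(n+1)\le(n+1)^{k+1}2^{4n/(3\cdot2^k)} .
\]
This proves Theorem \ref{easy}. \hfill$\Box$

\section{Discussion and Future Work}

For $M$ large in terms of $n$, the size of a pool guarantees an exponent of order $2^{-1/\gamma}$ for adaptive width, and no more. The guaranteed exponent tends to $1$ as $\gamma\to1$, and it is at most $1/3$ for $\gamma<1/2$. We have not determined its exact value for any fixed $\gamma$, and the constant $400$ has not been optimized. In particular, we do not know whether the exponent equals $1$ for every $\gamma>1/2$. If it does, then $2^{\sqrt{\log M}}$ is the threshold size for the bound of Li and Liu.

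The upper bound concerns width only, as is usual in the BT model. We make no claim about the time needed to evaluate the choice functions. Both lower bounds use $(\ast)$, so they apply to fixed and adaptive algorithms. It would be interesting to extend them to fully adaptive algorithms, for which Theorem \ref{easy} holds as it stands.

\begin{thebibliography}{00}

\bibitem{1} M.Alekhnovich, A.Borodin, J.Buresh-Oppenheim, R.Impagliazzo, A.Magen and T.Pitassi: Toward a Model for Backtracking and Dynamic Programming, Computational Complexity, 20 (2011) 679-740
\bibitem{2} X.Li, T.Liu, H.Peng, H.Sun and J.Zhu: Improved Exponential Time Lower Bound of Knapsack Problem under BT Model, arXiv:cs/0606064 (2006)
\bibitem{3} X.Li and T.Liu: On Exponential Time Lower Bound of Knapsack under Backtracking, arXiv:0712.3348 (2007)
\bibitem{4} A.Borodin, M.Nielsen and C.Rackoff: (Incremental) Priority Algorithms, Algorithmica, 37 (2003) 295-326
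\bibitem{5} G.Woeginger: When Does a Dynamic Programming Formulation Guarantee the Existence of a Fully Polynomial Time Approximation Scheme (FPTAS)? INFORMS Journal on Computing, 12 (2000) 57-74
\bibitem{6} E.Szemer\'edi: On Sets of Integers Containing No Four Elements in Arithmetic Progression, Acta Math. Acad. Sci. Hungar., 20 (1969) 89-104
\bibitem{7} P.Erd\H os and A.R\'enyi: On Two Problems of Information Theory, Publ. Math. Inst. Hungar. Acad. Sci., 8 (1963) 229-243
\bibitem{8} B.Bollob\'as: The Isoperimetric Number of Random Regular Graphs, European Journal of Combinatorics, 9 (1988) 241-244
\bibitem{9} N.Wormald: The Asymptotic Connectivity of Labelled Regular Graphs, Journal of Combinatorial Theory B, 31 (1981) 156-167
\bibitem{10} A.Urquhart: Hard Examples for Resolution, Journal of the ACM, 34 (1987) 209-219
\bibitem{11} F.J.MacWilliams and N.J.A.Sloane: The Theory of Error-Correcting Codes, North-Holland (1977)

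\end{thebibliography}
\end{document}
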